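# Experimental Designs for General Variance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive designs for heteroskedastic linear experiments usually fit a parametric variance function and plug it into an optimal design. We ask which variance models allow a learner to compete with the design that knows the variances, and at what cost. The answer is governed by a one-sided star number $\mathfrak s$, which counts the places where the model can hide an action with unusually small noise. If $\mathfrak s$ is infinite at every scale, matching the oracle up to a constant factor can require $\Omega(N)$ extra samples with $N$ actions. If it is finite, $\widetilde O(d^{1/3}(\mathfrak s^2+d))$ extra samples suffice for every transductive design in dimension $d$, with only polylogarithmic dependence on $N$. For convex or quantized models, $\mathfrak s^2$ improves to $\mathfrak s$. No further factor for the range of the variances or the entropy of the model appears. We prove that every model costs $\Omega(\mathfrak s)$ samples and that the exponent $1/3$ cannot be lowered. Estimating the variances is governed by a two-sided star number, which can be infinite when $\mathfrak s$ is finite.

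## 1 Introduction

An experimenter who knows which measurements are precise can reach a conclusion with far fewer samples than one who does not. In practice this knowledge has to come from the experiment itself, together with a model of how the noise varies.

Weltz et al. [1] showed that the cost can be additive. For the model $\sigma_x^2=x^\top\Sigma x$, they estimate all $N$ variances from $O(\kappa^2d^2\log(N/\delta))$ samples, where $\kappa$ is the ratio of the largest variance to the smallest. They then nearly match the known-variance complexity of best-arm and level-set identification. They leave open a lower bound that accounts for the unknown variances.

The quadratic form is one of many plausible models. Noise may instead be log-linear, monotone, additive, or parametric apart from a few faulty actions. This paper treats all variance models at once.

### 1.1 Problem Setting

A *variance model* is a known set $\mathcal V$ of functions $v:\Omega\to(0,\infty)$ on an arbitrary domain. An *experiment* consists of $N$ actions $\mathcal A\subset\Omega$ with known features $x_a$ spanning $\mathbb R^d$. Pulling $a$ returns an independent response
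$$Y\sim\mathcal N(x_a^\top\theta^*,\,v(a)),$$
where $\theta^*\in\mathbb R^d$ and $v\in\mathcal V$ are unknown. For a distribution $\lambda$ on $\mathcal A$ and a finite set $\mathcal Y$ of nonzero contrasts, put
$$M(\lambda,v)=\sum_a\lambda_a\frac{x_ax_a^\top}{v(a)},\qquad \psi_{\mathcal Y}(\lambda,v)=\max_{y\in\mathcal Y}\|y\|^2_{M(\lambda,v)^{-1}},\qquad \psi^*_{\mathcal Y}(v)=\min_\lambda\psi_{\mathcal Y}(\lambda,v).$$
Inverses are generalized inverses, and $\|y\|_{M^{-1}}=\infty$ if $y$ is outside the range of $M$.

Two kinds of model admit sharper bounds.

- A model is *convex* if, for some $p\in[0,1]$, it is closed under pointwise weighted power means of order $p$. The cases $p=1,\frac12,0$ mean that the variances, the standard deviations or the log-variances form a convex set.
- A model is *quantized* if all its values are integer powers of two.

### 1.2 Good Designs Do Not Require Knowing the Variances

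Suppose all actions have the same feature, and all but one have variance 1. If the exception has variance $1/K$, the learner must find it to compete with the oracle. If it has variance $K$, the learner can check two actions and use the better one. Estimating every variance takes $\Omega(N)$ pulls in both cases. The following definition records this asymmetry.

**Definition 1.1.** Let $K\ge3$. Actions $a_1,\dots,a_m\in\Omega$ and functions $v_0,\dots,v_m\in\mathcal V$ form a *star* of size $m$ if
$$\sum_{i\ne j}\log^2\frac{v_j(a_i)}{v_0(a_i)}\le1\qquad\text{for }j=1,\dots,m.$$
The star is *downward* if $v_j(a_j)\le v_0(a_j)/K$ for all $j$, and *upward* if $v_j(a_j)\ge Kv_0(a_j)$ for all $j$. Let $\mathfrak s_K$ be the supremum of the sizes of downward stars, and $\mathfrak s_K^\pm$ the supremum over both kinds.

Since $\log K>1$, the actions of such a star are distinct. In upper bounds we replace star numbers smaller than 2 by 2.

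### 1.3 Paper Contributions

1. **A Characterization of Variance Models.** The additive cost of unknown variances is polylogarithmic in $N$ if some $\mathfrak s_K$ is finite, and linear in $N$ in the worst case otherwise. For convex and quantized models it lies between $\Omega(\mathfrak s_K)$ and $\widetilde O(d^{1/3}(\mathfrak s_K+d))$, for competitive ratios of order $K$ (Theorems 4.1 and 4.4).
2. **The Optimal Dimension Factor.** The factor $d^{1/3}$ is necessary, already for a model with three variance levels (Theorem 4.2).
3. **Near-Optimal Variance Estimation.** In convex and quantized models, estimating every variance up to a constant factor costs the two-sided star number, up to logarithms and a change of scale (Theorem 3.2).

## 2 Related Work

**Design with Unknown Variances.** The closest work is [1], whose identification algorithm builds on [5]. Unstructured variances are studied in [2, 3], and a rank-one model in [4]. More recent papers give variance-dependent bounds for linear bandits [6, 7] and a complexity measure for multi-group mean estimation [8]. We know of no characterization for linear experiments with a general variance model.

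**Star Numbers and Information.** The star number comes from active classification [9], as does its use in bounding regions of disagreement [10]. A real-valued version with a sum-of-squares constraint appears in [11]. Definition 1.1 is a one-sided, logarithmic variant of it. Bounds for convex bandit classes that avoid the entropy of the class are known for bounded rewards and a single decision [12, 13]. Our screening lemma combines their information argument with pinning [14], which handles unbounded variances. Boosting a learner that may abstain follows [15].

**Reweighting Methods.** Our design algorithm uses Clarkson's reweighting [16], uniform sampling for leverage scores [17], and the width reduction of [18]. The exponent $1/3$ also arises in $\ell_\infty$ regression with known data [19] and in Nemirovski's lower bound for parallel optimization [20].

## 3 Heteroskedastic Variance Estimation

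**Notation.** Let $S_K=\mathfrak s_K$ for convex or quantized models and $S_K=\mathfrak s_K^2$ otherwise. Define $S_K^\pm$ in the same way. The letters $C,c$ denote positive absolute constants. The symbol $\widetilde O$ hides polynomial factors in $K$ and $\log(N|\mathcal Y|/\delta)$. Restricting $\mathcal V$ to $\mathcal A$, we may assume the star numbers are at most $\max(N,2)$.

**General Approach.** We measure a random sample of actions and extrapolate confidence bounds to the rest. The bounds must be valid for each action, but need only be tight for most.

**Lemma 3.1 (Screening).** *Fix $\alpha\in(0,\frac12)$, a distribution $w$ on $\mathcal A$, and sets $\mathcal G_a\subset(0,\infty)$ of at most $R$ levels each. There is a procedure that uses $C_\alpha S_K\log(S_K)\log(2R+2)$ pulls and returns $\underline v:\mathcal A\to[0,\infty]$ such that, for all $\theta^*$ and $v\in\mathcal V$:*

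*(a) $\mathbb P(\underline v(a)\ge v(a))\le\alpha$ for every $a\in\mathcal A$;*

*(b) for an independent $A\sim w$, $\ \mathbb P\big(\exists g\in\mathcal G_A:\ \underline v(A)<g\le v(A)/(2K)\big)\le\alpha$.*

*The mirror statement holds for upper bounds $\overline v$, with $S_K^\pm$ in place of $S_K$.*

For a general model we measure about $\mathfrak s_K$ actions to accuracy $\mathfrak s_K^{-1/2}$, which explains the square. For a convex model, constant accuracy suffices: if screening failed under some prior, posterior means would form a star that is too large.

**Theorem 3.2.** *With $O\big(S_K^\pm\log^2(KS_K^\pm)\log(2N/\delta)\big)$ pulls, one can estimate every $v(a)$, $a\in\mathcal A$, within a factor $4K$ with probability $1-\delta$.*

*Conversely, let $C\le m\le\mathfrak s_K^\pm$. On some set of at most $m$ actions, estimating all variances within a factor smaller than $\sqrt K$ with probability $0.9$ requires $cm$ pulls, whatever the features.*

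The upper bounds are proved in Appendix B and the converse in Appendix C.

## 4 Adaptive Experimentation under General Variance Models

Let $\mathcal Z\subset\mathbb R^d$ be a finite set of items. We consider the two objectives of [1].

1. *Best-arm identification* (BAI): find the unique maximizer $z^*$ of $z^\top\theta^*$. For $z\ne z^*$, put $y_z=z^*-z$ and $\Delta_z=y_z^\top\theta^*$.
2. *Level-set identification* (LS): find the items whose value exceeds a given threshold. Put $y_z=z$, and let $\Delta_z>0$ be the distance from $z^\top\theta^*$ to the threshold.

An algorithm is *$\delta$-PAC* if it is correct with probability $1-\delta$ for every admissible $\theta^*$ and every $v\in\mathcal V$. The known-variance complexity is
$$\psi^*_{\rm OBJ}=\min_\lambda\max_z\ \|y_z\|^2_{M(\lambda,v)^{-1}}/\Delta_z^2 .$$

### 4.1 Optimal Sample Complexities

Both lower bounds hold for either objective, with at most two items and a gap in $[\frac12,\frac32]$.

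**Theorem 4.1.** *Let $\mathcal V$ be any model and $C\le m\le\mathfrak s_K$. There is an experiment with $d=1$ and $N\le m$ in which every $0.1$-PAC algorithm, on some instance with $\psi^*_{\rm OBJ}\le m/K$, takes more than $cm$ pulls with probability at least $\frac12$.*

**Theorem 4.2.** *Let $K'\ge1$, $n\ge d\ge CK'\log n$ with $n\geq 2$, and $Q=\lfloor(d/(CK'\log n))^{1/3}\rfloor$. There are a quantized model with three values and $\mathfrak s_3\le4n$, and an experiment with $N\le n^5$ and dimension at most $d$, with the following property. Every $0.1$-PAC algorithm, on some instance with $\psi^*_{\rm OBJ}\le nQ/K'$, takes more than $cnQ$ pulls with probability at least $\frac12$.*

**Remark.** Consider a guarantee of the form $\Lambda\psi^*_{\rm OBJ}+B$. Theorem 4.1 forces $B=\Omega(\mathfrak s_K)$ whenever $\Lambda\le cK/2$. For every constant $\Lambda$, Theorem 4.2 gives a model in which $B=\Omega(\mathfrak s_3(d/\log n)^{1/3})$. These bounds are worst cases over the actions and features, which are chosen separately from the variance model.

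### 4.2 Adaptive Designs with an Unknown Variance Function

To *reveal* an action is to pull it $O(\log(N/\delta))$ times and obtain $u(a)\in[v(a),2v(a)]$. Write $\tilde x_a=x_a/\sqrt{u(a)}$. A *load* is a function $\ell(a)=h(a)/\sqrt{u(a)}$ with $h:\mathcal A\to[0,\infty]$ known. Screening locates the actions of large load without revealing them all.

**Lemma 4.3 (Filter).** *Given a distribution $w$, a load $\ell$, $t>0$ and $\epsilon\in(0,\frac12]$, a procedure $\mathrm{Filter}(w,\ell,t,\epsilon)$ uses $S_K\,\mathrm{polylog}(N/(\epsilon\delta))$ pulls and returns $F\subseteq\mathcal A$. With probability $1-\delta$:*

- *$F$ contains every action with $\ell\ge2\sqrt K\,t$;*
- *either $w(F)\le\epsilon$ or $w(F\cap\{\ell>t\})\ge w(F)/2$.*

> **Algorithm 1.**
>
> **Stage 1 (precondition).** Set $F=\mathcal A$. Repeat $\lceil\log_2(4N/\delta)\rceil$ times, or until $F$ is empty:
> - Reveal $8d$ uniform draws from $F$ and add them to a multiset $P_0$. Let $H=\sum_{a\in P_0}\tilde x_a\tilde x_a^\top$.
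> - Intersect $F$ with $\mathrm{Filter}(\mathrm{unif}(F),\|\tilde x_a\|_{H^{-1}},1,\frac1{2N})$.
>
> Put $D=4K|P_0|$ and $\rho=D^{1/3}$. For a matrix $U$, put $\|U\|^2=4K\operatorname{tr}(U^\top HU)$.
>
> **Stage 2 (average variance).** The input is a matrix $\Gamma\neq0$. Start from the pool $P=P_0$, and define
> $$\gamma(P)=\min_{\langle U,\Gamma\rangle=1}\ \max_{a\in P}|U^\top\tilde x_a|.$$
> A phase begins by fixing $\gamma=2\gamma(P)$ and giving each action weight 1. A new phase begins whenever $\gamma(P)>\gamma$. Let $w$ denote the normalized weights, and repeat:
> 1. Let $U$ minimize $\|U\|$ subject to $\langle U,\Gamma\rangle=1$ and $|U^\top\tilde x_a|\le\gamma$ on $P$. Put $\ell(a)=|U^\top\tilde x_a|/\gamma$.
> 2. Reveal $\widetilde O(\rho)$ draws from $w$. If one has $\ell>2$, insert it in $P$ and return to step 1.
> 3. Run $\mathrm{Filter}(\mathrm{unif}(\mathcal A),\ell,\rho,\frac1{2N})$. If its output is nonempty, reveal uniform draws from it until one has $\ell>\rho$, insert that action in $P$, and return to step 1.
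> 4. Double the weights on $\mathrm{Filter}(w,\ell,2,\frac1{4\rho})$.
>
> Stop once step 4 has run $\lceil3\rho\log(2N)\rceil$ times in one phase. Return the design on $P$ minimizing $\operatorname{tr}(\Gamma^\top M(\lambda,u)^{-1}\Gamma)$.
>
> **Stage 3 (maximum variance).** Give each contrast weight 1. Repeat $\lceil4\log_2(2|\mathcal Y|)\rceil$ times:
> - With $\nu$ the normalized weights, run Stage 2 on the matrix with columns $\sqrt{\nu_y}\,y$.
> - Double the weight of each $y$ whose value $\|y\|^2_{M(\lambda,u)^{-1}}$ exceeds eight times the $\nu$-average.
>
> Output the average $\widehat\lambda$ of the designs.

**Theorem 4.4.** *For every model, experiment and $\mathcal Y$, with probability $1-\delta$, Algorithm 1 uses*
$$\widetilde O\big(d^{1/3}(S_K+d)\big)$$
*pulls and returns $\widehat\lambda$ supported on $\widetilde O(d)$ revealed actions, with*
$$\psi_{\mathcal Y}(\widehat\lambda,v)\le\psi_{\mathcal Y}(\widehat\lambda,u)\le CK\,\psi_{\mathcal Y}^*(v).$$

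**Corollary 4.5.** *Assume all gaps are at most 2, and let $L=\lceil\log_2(4/\min_z\Delta_z)\rceil$. For either objective there is a $\delta$-PAC algorithm that, with probability $1-\delta$, stops after*
$$O\big(K\psi^*_{\rm OBJ}\,L\log(2L|\mathcal Z|/\delta)\big)+L\cdot\widetilde O\big(d^{1/3}(S_K+d)\big)$$
*pulls. Here $\widetilde O$ also hides logarithms of $L$ and $|\mathcal Z|$.*

**Algorithm Overview.** The matrix $U$ certifies that the pool contains no much better design. If a much better design exists elsewhere, it uses actions of large load. An action with load above $\rho$ raises $\|U\|$ so much that only $O(D/\rho^2)$ such actions can be inserted. When all loads are $O(\sqrt K\rho)$, step 4 doubles a $1/\rho$ fraction of a fixed target distribution, which can happen only $O(\rho\log N)$ times. The two counts balance at $\rho=D^{1/3}$.

## 5 Examples

**Example 1: Parametric Models.** Let $\varphi(t)=(t^p-1)/p$, with $\varphi=\log$ for $p=0$. If the functions $\varphi(v)$ lie in an affine space of dimension $r$, then $\mathfrak s_K^\pm\le8r$.

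To see this, note that the matrix $[\varphi(v_j(a_i)/v_0(a_i))]_{j,i}$ of a star has rank at most $r$. Its diagonal entries have modulus at least $2/3$, and each row has off-diagonal norm at most $e-1$. Scale the rows to have unit diagonal and use $\operatorname{rank}B\ge(\operatorname{tr}B)^2/\|B\|_F^2$.

For the quadratic model of [1], both star numbers are $\Theta(d^2)$. A downward star is given by the actions $e_i-e_j$, $i<j$, the center $\Sigma=I$, and the alternatives $I+(1-1/K)(e_ie_j^\top+e_je_i^\top)$. Theorem 3.2 gives constant-factor estimates from $O(d^2\log^2(2d)\log(2N/\delta))$ pulls, for any $\kappa$.

**Example 2: Faulty Actions.** Take the quadratic model, with $r=d(d+1)/2$, and allow the variance to be arbitrarily larger at $k\ge1$ unknown actions. Then $\mathfrak s_K^\pm=\infty$, so uniform variance estimation costs $\Omega(N)$.

However, $\mathfrak s_K\le k+8r(k+1)$. Discard the faulty actions of $v_0$ and apply the rank argument to the quadratic parts. Each row gains at most $k$ entries, all in $[-1,e-1]$. Near-optimal design therefore has a cost polylogarithmic in $N$.

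**Example 3: Monotone Noise.** For nondecreasing $v:\mathbb R\to[1,\kappa]$, consecutive actions $a<a'$ of a downward or upward star satisfy $v_0(a)\le(e/K)v_0(a')$. Hence $\mathfrak s_K^\pm\le1+\log\kappa/\log(K/e)$.

**Example 4: Additive Monotone Noise.** For sums of two nondecreasing functions of separate coordinates, take $a_i=(i,-i)$, $v_0\equiv K$, and
$$v_j(s,t)=1+(K-1)\big(\mathbf 1\{s>j\}+\mathbf 1\{t>-j\}\big).$$
These are downward stars of every size. In the worst case this model is no more useful than measuring each action separately.

## 6 Conclusion

A variance model supports near-oracle design at a cost sublinear in the number of actions exactly when it has a finite downward star number at some scale. Learning the variances is a strictly harder task.

Our results concern Gaussian noise and sample complexity. The screening rule that removes the square for convex models comes from a minimax theorem, and we give no efficient implementation. We have not shown that the square is needed for general models, or that the factor $d^{1/3}$ is needed for convex ones.

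## A Technical Preliminaries

**Measurements.** The sample variance $\widehat v$ of $n+1$ pulls of $a$ has law $v(a)\chi_n^2/n$, which does not depend on $\theta^*$. For $\epsilon\le\frac14$, taking $n=\lceil C\epsilon^{-2}\log(2/\eta)\rceil$ gives $|\log(\widehat v/v(a))|\le\epsilon$ with probability $1-\eta$. We call this a measurement of accuracy $\epsilon$.

**Hellinger Distance.** Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathsf H^2\le\mathrm{KL}$ and $\mathsf H^2\le2\,\mathrm{TV}$. By Cauchy–Schwarz,
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le2(\mathbb E_Pf^2+\mathbb E_Qf^2)\,\mathsf H^2(P,Q).\tag{1}$$

**Minimax Theorem [21].** For a separately continuous convex–concave function on a product of convex subsets of topological vector spaces, one of them compact, the infimum and supremum commute.

**Lemma A.1.** *Fix $v\in\mathcal V$ and let $A_0,\dots,A_m$ be i.i.d. actions. With probability at most $\mathfrak s_K/(m+1)$, there is $v'\in\mathcal V$ with $v'(A_0)\le v(A_0)/K$ and $|\log(v'(A_i)/v(A_i))|\le\mathfrak s_K^{-1/2}$ for all $i\ge1$. The same holds for $v'(A_0)\ge Kv(A_0)$, with $\mathfrak s_K^\pm$ in place of $\mathfrak s_K$.*

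*Proof.* If $\mathfrak s_K+1$ indices each had this property relative to the others, they would form a downward star centered at $v$. So at most $\mathfrak s_K$ do, and exchangeability gives the bound. The upward case is identical. ∎

## B Proofs of Variance Estimation

### B.1 Screening in General and Quantized Models

Draw $m=\lceil2\mathfrak s_K/\alpha\rceil$ actions from $w$. Measure each to accuracy $\epsilon=\min\{\frac14,\frac12\mathfrak s_K^{-1/2}\}$, with total failure probability $\alpha/2$. Let $\underline v(a)$ be $\frac23$ times the infimum of $v'(a)$ over those $v'\in\mathcal V$ that match every measurement to accuracy $\epsilon$.

If the measurements are accurate, $v$ itself matches them, so $\underline v<v$. If also $\underline v(A)<v(A)/(2K)$, the event of Lemma A.1 occurs. This proves (a) and (b).

For a quantized model use $\epsilon=\frac14$. Two powers of two whose logarithms differ by at most $\frac12$ are equal, so the same argument applies.

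In both cases (b) holds even for $\mathcal G_a=(0,\infty)$, and the cost does not depend on $R$. For $\overline v$, use $\frac32$ times the supremum.

### B.2 Screening in Convex Models

Put $\beta=\alpha/8$ and $h=\lceil\mathfrak s_K/\beta\rceil$. Let $m=\lceil C_\beta h\log(2R+2)\rceil$ and $\eta=c_\beta/h^2$, with $C_\beta$ large and $c_\beta$ small.

**The procedure.** A *record* is a tuple $O_i=(A_i,\widehat v_i,\omega_i,\omega_iW_i)$, where:

- $A_i\sim w$;
- $\widehat v_i$ measures $v(A_i)$ to accuracy $\frac14$, with failure probability $\eta$;
- $W_i=v(A_i)\xi_i$, with $\xi_i\sim\chi_1^2$, comes from two more pulls;
- $\omega_i\in\{0,1\}$ is a fair coin that decides whether $W_i$ is seen.

Draw $k$ uniformly from $\{m+1,\dots,2m\}$ and collect $k$ independent records. The number of pulls is as claimed. A randomized rule then maps the records and an action $a$ to $\underline v(a)\in\{0\}\cup\mathcal G_a$.

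**Step 1: reduction to priors.** The laws of the records have densities with respect to one $\sigma$-finite measure. The randomized rules form a convex, weak-$*$ compact set, on which the probabilities in (a) and (b) are affine and continuous.

By the minimax theorem, it suffices to fix finitely supported priors $\pi_1$ on $\mathcal V\times\mathcal A$ and $\pi_0$ on $\mathcal V$. We must find a rule for which the $\pi_1$-average of (a) plus the $\pi_0$-average of (b) is at most $\alpha$.

Let $b$ be a fair bit. If $b=1$, draw $(v,A_0)\sim\pi_1$. If $b=0$, draw $v\sim\pi_0$ and $A_0\sim w$ independently. Then draw records $O_1,O_2,\dots$ from $v$. Write $\mathbb P$ for this law, $\mathbb P_0$ and $\mathbb P_1$ for its conditionals given $b$, and $\mathcal D=(A_0,O_1,\dots,O_k)$. Expectations include the average over $k$.

Let $g^*$ be the smallest $g\in\mathcal G_{A_0}$ such that
$$\mathbb P\big(b=1,\ v(A_0)\le g\mid\mathcal D\big)\ge\beta,$$
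and set $g^*=\infty$ if there is none. The rule outputs the largest element of $\{0\}\cup\mathcal G_{A_0}$ strictly below $g^*$.

By construction, $\mathbb P_1(\underline v(A_0)\ge v(A_0))\le2\beta$. The event in (b) implies $g^*\le v(A_0)/(2K)$. So it remains to prove
$$q:=\mathbb P_0\big(g^*\le v(A_0)/(2K)\big)\le6\beta.\tag{2}$$

**Step 2: the posteriors make similar predictions.** Consider four conditional laws of $v$:

- $\bar\nu$, given $\mathcal D$;
- $\nu$, given $\mathcal D$, $b=1$ and $v(A_0)\le g^*$, defined when $g^*<\infty$;
- $\mu'$, given $\mathcal D$ and $b=0$;
- $\mu$, given $b=0$ and $O_0,\dots,O_k$, where $O_0$ completes $A_0$ to a record.

For a law $\pi$ on $\mathcal V$, let $\pi^i$ be the law of $v'(A_i)\xi$ with independent $v'\sim\pi$ and $\xi\sim\chi_1^2$.

Let $T$ consist of $b$ and the position of $v(A_0)$ among the levels $\mathcal G_{A_0}$. Given $A_0$, it takes at most $2R+2$ values. On $\{\omega_i=0\}$, let $J_i$ be the mutual information between $T$ and the unseen $W_i$ at the observed value of $\mathcal D$. For fixed $k$ and $1\le i\le k$, exchangeability gives
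$$\mathbb E[\mathbf 1\{\omega_i=0\}J_i]=\tfrac12I(T;W_k\mid A_0,O_{<k},A_k,\widehat v_k)\le I(T;O_k\mid A_0,O_{<k}).$$
By the chain rule, the average over $k$ is at most $\log(2R+2)/m$.

Put $p_0=\mathbb P(b=0\mid\mathcal D)$. Given $\mathcal D$, the events defining $\nu$ and $\mu'$ are determined by $T$. Data processing therefore gives
$$\beta\,\mathrm{KL}(\nu^i\|\bar\nu^i)\le J_i,\qquad p_0\,\mathrm{KL}(\mu'^i\|\bar\nu^i)\le J_i.$$
The density of the law of $\mathcal D$ under $\mathbb P_0$ relative to $\mathbb P$ is $2p_0$. The triangle inequality yields
$$\mathbb E_0\big[\mathbf 1\{\omega_i=0,\,g^*<\infty\}\,\mathsf H^2(\nu^i,\mu'^i)\big]\le\frac{8\log(2R+2)}{\beta m}.\tag{3}$$

Next, under $\mathbb P_0$ and for fixed $k$,
$$\mathbb E_0\big[\mathbf 1\{\omega_1=0\}\mathrm{KL}(\mu^1\|\mu'^1)\big]=\tfrac12I(W_1;O_{k+1}\mid A_1,\widehat v_1,O_2,\dots,O_k),$$
because $O_0$ and $O_{k+1}$ are exchangeable. The sum over $k$ is at most $\frac12I(W_1;v\mid A_1,\widehat v_1)$. That information is at most the differential entropy of $\log(W_1/\widehat v_1)$ minus that of $\log\xi_1$. This is bounded by an absolute constant, since $\log(W_1/\widehat v_1)$ has bounded variance whatever the prior. Thus
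$$\mathbb E_0\big[\mathbf 1\{\omega_i=0\}\,\mathsf H^2(\mu^i,\mu'^i)\big]\le C/m.\tag{4}$$

Finally, let $\mathcal B_i=\{v':|\log(v'(A_i)/\widehat v_i)|\le\frac14\}$. Since $\nu\le\bar\nu/\beta$ and $\mathbb P_0\le2\mathbb P$,
$$\mathbb E_0\,\mu(\mathcal B_i^c)\le\eta\quad(i\ge0),\qquad \mathbb E_0\big[\mathbf 1\{g^*<\infty\}\nu(\mathcal B_i^c)\big]\le2\eta/\beta\quad(i\ge1).\tag{5}$$

**Step 3: many indices are good.** Work under $\mathbb P_0$, where $O_0,\dots,O_k$ are exchangeable. For $0\le j<h$, define $g_j^*$ and $\nu_j$ by letting record $j$ play the role of record 0. The law $\mu$ does not depend on $j$. When $g_j^*<\infty$, put
$$E_j=\sum_{i\ne j,\ \omega_i=0}\mathsf H^2(\nu_j^i,\mu^i)+h\sum_{i\ne j}\nu_j(\mathcal B_i^c)+h\sum_i\mu(\mathcal B_i^c),$$
where all indices range over $0,\dots,h-1$.

Let $c_0$ be a small absolute constant. By (3)–(5), suitable $C_\beta$ and $c_\beta$ give $\mathbb E_0[\mathbf 1\{g_j^*<\infty\}E_j]\le c_0\beta$ and $\eta\le\beta$. Call $j$ *good* if
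$$g_j^*\le v(A_j)/(2K),\qquad\omega_j=0,\qquad v\in\mathcal B_j,\qquad E_j\le c_0.$$
The coin $\omega_j$ is independent of the first condition. By Markov's inequality, each $j$ is good with probability at least $q/2-2\beta$.

**Step 4: the good indices form a star.** Suppose some index is good. Let $\tilde\mu$ be $\mu$ conditioned on $\bigcap_i\mathcal B_i$. For good $j$, let $\tilde\nu_j$ be $\nu_j$ conditioned on $\bigcap_{i\ne j}\mathcal B_i$. Let $f$ and $f_j$ be the power means of order $p$ of these laws. The laws have finite support, so $f,f_j\in\mathcal V$. Moreover,
$$f_j(A_j)\le g_j^*\le\frac{v(A_j)}{2K}\le\frac{e^{1/2}f(A_j)}{2K}\le\frac{f(A_j)}K.$$

Conditioning moves a law, in total variation, by the probability removed. Hence
$$\sum_{i\ne j,\ i\text{ good}}\mathsf H^2(\tilde\nu_j^i,\tilde\mu^i)\le6E_j.$$

Apply (1) to the function $W\mapsto\varphi(W/\widehat v_i)$, with $\varphi$ as in Example 1. Its second moments are bounded by an absolute constant, because both laws are supported on $\mathcal B_i$ and $\log t\le\varphi(t)\le t-1$. Since $\varphi(t\xi)=\xi^p\varphi(t)+\varphi(\xi)$, the difference of its means is
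$$\mathbb E[\xi^p]\,\big(\varphi(f_j(A_i)/\widehat v_i)-\varphi(f(A_i)/\widehat v_i)\big).$$
Here $\mathbb E\xi^p\ge\mathbb P(\xi\ge1)>0.3$, and $s\mapsto\varphi(e^s)$ has derivative at least $e^{-1/4}$ on $[-\frac14,\frac14]$. Therefore
$$\sum_{i\ne j,\ i\text{ good}}\log^2\frac{f_j(A_i)}{f(A_i)}\le Cc_0\le1.$$

The good indices thus form a downward star, and there are at most $\mathfrak s_K\le\beta h$ of them. Taking expectations gives $q/2-2\beta\le\beta$, which is (2).

For upper bounds, reverse the order of the levels and condition on $v(A_0)\ge g^*$. Steps 2–4 then produce an upward star. This completes the proof of Lemma 3.1. ∎

### B.3 Upper Bound in Theorem 3.2

Fix a distribution $w$. For a convex model, we first choose the levels.

Measure $100\mathfrak s_K^\pm$ draws from $w$ to accuracy $\frac14$, with total failure probability $0.01$. Let $V(a)$ be the supremum of $v'(a)$ over the $v'\in\mathcal V$ matching these measurements. If the measurements are accurate, then $V\ge v$.

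Put $t=(\mathfrak s_K^\pm)^{-1/2}$, and suppose a matching $v'$ has $v'(A)\ge K^{1/t}v(A)$. The power mean of $v$ and $v'$ with weights $1-t$ and $t$ lies between their weighted geometric and arithmetic means. It is therefore at least $Kv(A)$ at $A$, and its logarithm is within $t$ of $\log v$ at the measured actions. By Lemma A.1,
$$K^{-1/t}V(A)\le v(A)\le V(A)$$
with probability at least $0.98$ for $A\sim w$.

Let $\mathcal G_a$ consist of the powers of two in $[K^{-1/t}V(a)/(4K),\,4KV(a)]$, and let it be empty if $V(a)\notin(0,\infty)$. Then $R=O(t^{-1}\log K)$. For other models, Appendix B.1 needs no levels.

Apply both versions of Lemma 3.1 with $\alpha=0.01$ and fresh pulls. Call $a$ *narrow* if $\overline v(a)\le16K^2\underline v(a)$, and *valid* if $\underline v(a)<v(a)<\overline v(a)$. Each action is valid with probability at least $0.98$, and $A\sim w$ is narrow with probability at least $0.9$. When both hold, the estimate $\sqrt{\underline v(a)\overline v(a)}$ is within a factor $4K$ of $v(a)$. Where this expression is undefined, use 1.

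Repeat for $n=\lceil C\log(2N/\delta)\rceil$ rounds. Start with unit weights, and after each round double the weights of the actions that were not narrow. The expected final total weight is at most $N(1.1)^n$. So with probability $1-\delta/2$, each action fails to be narrow at most
$$\log_2(2N/\delta)+n\log_21.1\le n/4$$
times. By Azuma's inequality, with probability $1-\delta/2$ each action is invalid at most $n/8$ times. The median of its $n$ estimates is then within a factor $4K$. ∎

## C Proofs of the Lower Bounds

**Lemma C.1.** *Let $P$ and $P'$ be the laws of the first $T$ steps of an algorithm on two instances, and fix an action $a$. Suppose that under $P$:*

- *$a$ is pulled with probability at most $1/20$;*
- *the expected sum, over pulls of other actions, of the KL divergences from the first response law to the second is at most $1/800$.*

*Then $\mathrm{TV}(P,P')\le0.1$.*

*Proof.* Let $P''$ use the first instance's responses at $a$ and the second's elsewhere. The chain rule and Pinsker's inequality give $\mathrm{TV}(P,P'')\le1/40$. Also $\mathrm{TV}(P'',P')\le P''(a\text{ is pulled})\le1/20+1/40$. ∎

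Suppose two instances with different correct answers are both within $0.1$ of $P$. On either one, a $0.1$-PAC algorithm stops by time $T$ with a wrong answer with probability at most $0.1$. It stops by time $T$ with the right answer with probability at most $0.3$. So it takes more than $T$ pulls with probability at least $0.6$.

### C.1 Proof of Theorem 4.1 and the Converse in Theorem 3.2

Take a downward star of size $m$, and put $s_{ji}=\log(v_j(a_i)/v_0(a_i))$. At least half of the indices $i$ satisfy $\sum_{j\ne i}s_{ji}^2\le2$. Keep only these indices and their actions, and set $x_{a_i}=\sqrt{v_0(a_i)/m}$.

Use $\mathcal Z=\{0,1\}$ for BAI, or $\mathcal Z=\{1\}$ with threshold 0 for LS. The instances $(\theta^*,v)=(\pm1,v_j)$ have different answers, and both have $\psi^*_{\rm OBJ}\le m/K$.

Let $P$ correspond to $(0,v_0)$. For $i\ne j$, one pull of $a_i$ contributes divergence at most $\frac12(s_{ji}^2+e/m)$. On average over the retained $j$, both quantities in Lemma C.1 are therefore at most $CT/m$. For $T=\lfloor cm\rfloor$, some $j$ satisfies the lemma for both signs. This proves Theorem 4.1.

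For Theorem 3.2, take a star of either kind and $\theta^*=0$. The same argument gives $j$ such that $v_0$ and $v_j$ produce laws within $0.1$. No estimate is within a factor smaller than $\sqrt K$ of both at $a_j$. ∎

### C.2 Proof of Theorem 4.2

The actions are the edges of a graph. A hidden path of quiet edges is surrounded by noisy edges, and must be followed almost step by step. The noisy variances record the earlier part of the path, which keeps the star number small.

**The model.** Take nodes $(l,i,j,k)$ with $0\le l\le Q$ and $i,j,k\in[n]$. Join $(l-1,i,j,k)$ to $(l,j,k,k')$, and say this edge has *layer* $l$. There are $Qn^4\le n^5$ edges. A word $J\in[n]^Q$ defines the path $\nu_l=(l,J_{l-2},J_{l-1},J_l)$, where $J_i=1$ for $i\le0$.

Put $\zeta^2=12Q\log(n)/d\le\frac14$, and let $\kappa$ be the smallest power of two that is at least $\zeta^{-2}$. For each edge $e$ and each prefix $\pi$ of a word, choose $\chi(e,\pi)\in\{1,2\}$ uniformly and independently. Define
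$$v_J(e)=\begin{cases}\kappa\,\chi(e,J_{1:l})&\text{if }\nu_l\text{ is the only endpoint of }e\text{ on the path},\\ 1&\text{if both or neither endpoint is on the path.}\end{cases}$$
Call edges of the first kind *noisy*. Each layer has fewer than $2n$ of them.

**The star number.** Suppose $\{v_J\}$ has a downward star of size $4n$ for $K=3$, with its edges ordered by layer. All these edges are noisy under the center. Since $\kappa\ge4$, the $j$th alternative equals 1 at the $j$th edge and is noisy at all the others. Since $3\log^22>1$, it disagrees with the center on at most two of those others.

Let $l$ be the layer of the $n$th edge. The last $n$ edges have layers greater than $l$. The variances of the first $n$ edges depend only on $J_{1:l}$, so the center and the first $n$ alternatives have distinct prefixes of length $l$. On the last $n$ edges, they therefore use distinct variables $\chi(e,\pi)$.

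For a fixed choice of these words and edges, the required agreements have probability at most $(n^22^{-n})^n$. There are at most $n^{Q(n+1)}n^{5n}$ choices. As $n\ge CQ\log n$, the union bound is smaller than 1. Fix $\chi$ for which no such star exists.

**Finding the last edge is slow.** Let $\theta^*=0$, let $J$ be uniform, and allow $T=\lfloor c_1nQ\rfloor$ pulls. Consider an oracle that says whether a queried node is on the path and, if it is, reveals the path up to that node. Two queries determine the variance of an edge. So the run can be simulated with $2T$ queries.

Fix all randomness other than $J$. Call the length of the revealed prefix the *depth*. Pulling the last edge of the path brings the depth to $Q$.

First consider a jump of more than three from depth $l$. Until that jump, the run agrees with the run in which all queries beyond layer $l$ are answered negatively. The latter depends only on $J_{1:l}$, and each of its queries beyond layer $l+3$ lies on the path with conditional probability $n^{-3}$. Summing over $l$, such a jump has probability at most $2TQ/n^3\le2c_1$.

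Without such jumps, all newly revealed symbols appear in the label of the queried node. A run reaching depth $Q$, and hence $J$, is then determined by the set of at most $Q$ times at which the depth increases. This case has probability at most
$$n^{-Q}\sum_{k\le Q}\binom{2T}k\le\Big(\frac{2eT}{nQ}\Big)^Q\le2ec_1.$$

For small $c_1$, Markov's inequality shows that, for at least two thirds of the words, the last edge is pulled with probability at most $1/20$.

**The features.** Give nodes in layers below $Q$ independent uniform vectors $f_\nu\in\{\pm d^{-1/2}\}^d$, and put $f_\nu=0$ in layer $Q$. Let $\theta_J=\sum_{l<Q}f_{\nu_l}$. By Hoeffding's inequality, for fixed $J$ and $\nu$ the bound
$$\big|f_\nu^\top\theta_J-\mathbf 1\{\nu\in\{\nu_0,\dots,\nu_{Q-1}\}\}\big|\le\zeta\tag{6}$$
fails with probability at most $2\exp(-\zeta^2d/(2Q))=2n^{-6}$. Fix vectors for which (6) holds at every node for at least two thirds of the words.

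For an edge $e$ from $\nu$ to $\nu'$, set
$$x_e=\epsilon(f_\nu-f_{\nu'}),\qquad\epsilon^2=\frac1{nQ\zeta^2}.$$
Restrict to the span of these features if necessary. Use $\mathcal Z=\{0,f_{\nu_0}\}$ for BAI, or $\{f_{\nu_0}\}$ with threshold 0 for LS.

**Conclusion.** Given the algorithm, choose $J$ that satisfies (6) and whose last edge is pulled with probability at most $1/20$. The instances $(\pm\theta_J,v_J)$ have different answers and gap in $[\frac12,\frac32]$.

The features along the path sum to $\epsilon f_{\nu_0}$. The uniform design on the path therefore gives
$$\psi^*_{\rm OBJ}\le\frac{4Q^2}{\epsilon^2}=nQ\cdot\frac{48Q^3\log n}d\le\frac{nQ}{K'}.$$

By (6), each edge of variance 1 other than the last path edge has mean at most $2\epsilon\zeta$ in absolute value. Each noisy edge has mean at most $2\epsilon$ in absolute value and variance at least $\zeta^{-2}$. Relative to $(0,v_J)$, each such pull contributes divergence at most $2\epsilon^2\zeta^2$, for a total of at most $2c_1$. Lemma C.1 applies to both signs. ∎

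## D Proofs of Adaptive Design

For the analysis, draw all the values $u(a)$ in advance from separate pulls, by multiplying a measurement of accuracy $\frac14$ by $e^{1/4}$. Condition on these values and on the event $v\le u\le2v$. Pulls are charged only when a value is revealed.

### D.1 Proof of Lemma 4.3

Put $g=h^2/(4Kt^2)$. Then $\ell\ge2\sqrt K\,t$ implies $v\le g$, and $v<2Kg$ implies $\ell>t$.

A *pass* with distribution $w'$ runs Lemma 3.1 independently $O(\log(N/(\epsilon\delta)))$ times, with $\alpha=1/16$ and $\mathcal G_a=\{g(a)\}$. A run rejects $a$ if $\underline v(a)\ge g(a)$. Actions with $g(a)=0$ are always rejected, and those with $g(a)=\infty$ never are. The pass keeps the actions rejected in fewer than half of the runs.

By Hoeffding's inequality, with the required probability every action with $v\le g$ is kept. Also, the unrejected $w'$-mass of $\{v\ge2Kg\}$ averages at most $1/8$ over the runs. Its kept mass is thus at most $1/4$.

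Start with $F=\mathcal A$. Repeatedly run a pass with $w'=w(\cdot\mid F)$ and intersect $F$ with the kept set. Stop if $w(F)\le\epsilon$, or if a pass keeps at least half of the mass. In the latter case, at least half of the remaining mass has $v<2Kg$. There are at most $\lceil\log_2(1/\epsilon)\rceil$ passes. ∎

### D.2 Proof of Theorem 4.4

The counts below give a deterministic polynomial bound on the number of calls to Filter and sampling steps before any failure. Divide the failure budget among them, and assume all succeed.

**Stage 1.** Consider $8d+1$ independent draws of $\tilde x_a$ from $F$. If one has inverse norm above 1 relative to the sum of the outer products of the others, its leverage in the whole sample exceeds $\frac12$. Leverages sum to at most $d$.

By exchangeability, the expected fraction of $F$ with load above 1 is at most $\frac14$. Lemma 4.3 shows that each round halves $|F|$ in expectation. So $F$ is empty at the end, except with probability $\delta/4$.

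An action is removed only when $\|\tilde x_a\|^2_{H^{-1}}<4K$, and $H$ only grows. Thus $\tilde x_a\tilde x_a^\top\preceq4KH$ for all $a$, and for every $U$,
$$\max_{a\in\mathcal A}|U^\top\tilde x_a|^2\le\|U\|^2\le D\max_{a\in P_0}|U^\top\tilde x_a|^2.\tag{7}$$
Here $D=\widetilde O(d)$ and $\rho\ge2$.

**Stage 2: duality.** The minimax theorem gives
$$\gamma(P)^2=\max_{\lambda\text{ on }P}\ \inf_{\langle U,\Gamma\rangle=1}\operatorname{tr}\big(U^\top M(\lambda,u)U\big)=\max_{\lambda\text{ on }P}\frac1{\operatorname{tr}(\Gamma^\top M(\lambda,u)^{-1}\Gamma)}.\tag{8}$$
Applied without the squares, it gives a distribution $\mu$ on $\mathcal A$ with
$$\sum_a\mu_a|U^\top\tilde x_a|\ge\gamma(\mathcal A)\qquad\text{whenever }\langle U,\Gamma\rangle=1.\tag{9}$$
By (7), $\gamma(\mathcal A)\le\sqrt D\,\gamma(P_0)$. Each completed phase doubles $\gamma(P)$, so there are $O(\log D)$ phases.

**Stage 2: cost.** Suppose an action of load $\ell\ge2$ is inserted and the phase continues, with new minimizer $U'$. The feasible sets are convex and nested, so
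$$\|U'\|^2-\|U\|^2\ge\|U'-U\|^2\ge\gamma^2(\ell-1)^2\ge\gamma^2\ell^2/4.$$
The middle inequality uses the left side of (7). The right side of (7) gives $\|U'\|^2\le D\gamma^2$.

A phase therefore has at most $D+1$ insertions, and at most $4D/\rho^2+1=4\rho+1$ of them occur in step 3. Step 4 runs $\widetilde O(\rho)$ times. So a phase calls Filter $\widetilde O(\rho)$ times and runs step 2 $\widetilde O(D)$ times. It uses $\widetilde O(\rho S_K+\rho D)$ pulls and adds $\widetilde O(d)$ actions to the pool.

**Stage 2: correctness.** Put $k=2\sqrt K$. Whenever step 4 is reached, step 2 has ensured $w\{\ell>2\}\le1/(8\rho)$, and step 3 has ensured $\ell<k\rho$ everywhere. The doubled set $F$ therefore contains $\{\ell\ge2k\}$ and has $w(F)\le1/(4\rho)$.

Suppose $\gamma(\mathcal A)\ge3k\gamma$. By (9),
$$3k\le\sum_a\mu_a\ell(a)\le2k+k\rho\,\mu(F),$$
so $\mu(F)\ge1/\rho$. After $t$ executions of step 4, some action has been doubled at least $t/\rho$ times. Comparing its weight with the total gives
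$$2^{t/\rho}\le Ne^{t/(4\rho)}.$$
This is false for $t\ge3\rho\log(2N)$.

When Stage 2 stops, it follows that $\gamma(\mathcal A)<3k\gamma\le6k\gamma(P)$. By (8), the returned design is within a factor $36k^2=144K$ of the best design on $\mathcal A$ for $\Gamma$ and $u$.

**Stage 3.** In each round, the weighted average variance is at most
$$\Psi:=144K\psi_{\mathcal Y}^*(u)\le288K\psi_{\mathcal Y}^*(v).$$
The doubled contrasts carry at most $\frac18$ of the weight. Over the $n=\lceil4\log_2(2|\mathcal Y|)\rceil$ rounds, each contrast is therefore doubled at most $\log_2|\mathcal Y|+n\log_2\frac98\le n/2$ times. In the other rounds its variance is at most $8\Psi$.

The map $M\mapsto\|y\|_{M^{-1}}^{-2}=\inf_{s^\top y=1}s^\top Ms$ is concave and nonnegative. Averaging the designs gives $\psi_{\mathcal Y}(\widehat\lambda,u)\le16\Psi$. Finally, $u\ge v$ gives $\psi_{\mathcal Y}(\widehat\lambda,v)\le\psi_{\mathcal Y}(\widehat\lambda,u)$. ∎

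### D.3 Proof of Corollary 4.5

We use the elimination scheme of [1, 5]. In round $l$, put $\epsilon_l=2^{-l}$. Let $\mathcal Y_l$ be the nonzero differences of surviving items for BAI, or the undecided items for LS. A zero item in LS is classified without sampling.

Run Algorithm 1 on $\mathcal Y_l$ with failure probability $\delta/(4l^2)$. Take $\lceil\tau_l\widehat\lambda_a\rceil$ fresh pulls of each action, where
$$\tau_l=2\epsilon_l^{-2}\,\psi_{\mathcal Y_l}(\widehat\lambda,u)\log(8l^2|\mathcal Z|^2/\delta).$$
Fit least squares with weights $1/u$. Since $v\le u$, each contrast estimate is Gaussian and unbiased, with variance at most $\psi_{\mathcal Y_l}(\widehat\lambda,u)/\tau_l$. With probability $1-\delta$, all calls succeed and all contrast errors in every round $l$ are at most $\epsilon_l$.

For BAI, eliminate an item when another is estimated to beat it by more than $\epsilon_l$. For LS, classify an item when its estimate is more than $\epsilon_l$ from the threshold. On the good event no mistake is made, and every item with gap above $2\epsilon_l$ leaves by the end of round $l$. The algorithm stops within $L$ rounds.

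Items present in round $l$ have gaps at most $4\epsilon_l$. The triangle inequality then gives $\psi^*_{\mathcal Y_l}(v)\le64\epsilon_l^2\psi^*_{\rm OBJ}$. Hence $\tau_l=O(K\psi^*_{\rm OBJ}\log(2L|\mathcal Z|/\delta))$, and rounding adds $\widetilde O(d)$ pulls. Summing over the rounds proves the bound. ∎
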